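\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}_p}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ext}{{\rm Ext}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ord}{ord}

\title{The binary Paley matrix and the Weil bound\\ beyond the square-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrices built from the quadratic residues modulo a prime $p$ are expected to act pseudo-randomly on vectors with far more than $\sqrt p$ non-zero entries. Over the complex numbers this is the RIP conjecture for the Paley ETF. Over $\F_2$ it is the problem of improving the square-root bound for quadratic residue codes. It leads to character sums with polynomials of degree above $\sqrt p$, for which the Weil bound is trivial.

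We break the barrier over $\F_2$ unconditionally, by a power of $p$. For the quadratic character $\chi$ and every square-free $f\in\F_p[x]$ of degree $k\geq1$, we prove that
\[
\Bigl|\sum_{x\in\F_p}\chi(f(x))\Bigr|\leq \tfrac78\,p+2kp^{1/3}+O(p^{5/6}),
\]
and we prove a corresponding result for every multiplicative character. It follows that the XOR of any $o(p^{2/3})$ columns of the Paley graph extractor takes each value on a positive proportion of inputs. It also follows that a hyperelliptic curve over $\F_p$ without rational points has genus $\Omega(p^{2/3})$, and that the binary quadratic residue code of length $p$ has minimum distance at least $(1/16-o(1))p^{2/3}$.
\end{abstract}

\section{Introduction}
This paper concerns the action of the Paley matrix, read modulo $2$, on sparse vectors. Throughout, $p$ is an odd prime, $Q_p$ is the set of non-zero squares in $\F_p$, and $\chi$ is the quadratic character of $\F_p$. Multiplicative characters take the value $0$ at $0$, and all implied constants are absolute.

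\subsection{The Paley ETF and the Paley graph extractor}
Up to a scaling of the rows and one additional column, the {\it Paley equiangular tight frame} (ETF) is the partial Fourier matrix
\begin{equation}
\label{eq-etf}
(\zeta^{ab})_{b\in Q_p\cup\{0\},\ a\in\F_p},
\end{equation}
where $\zeta$ is a primitive complex $p$-th root of unity. Its coherence gives the restricted isometry property (RIP) for sparsity of order $\sqrt p$. Bandeira, Fickus, Mixon and Wong~\cite{BFMW} conjectured that the RIP persists well past this {\it square-root bottleneck}; see also~\cite{BMM}. The signs in the Gram matrix of the frame define a second well-known object.

\begin{definition}[Paley graph extractor, \cite{CG}]
For $x,y\in\F_p$, let $\Ext_p(x,y)=1$ if $x-y\in Q_p\cup\{0\}$, and let $\Ext_p(x,y)=0$ otherwise. The {\it binary Paley matrix} is the matrix $B_p=(\Ext_p(x,y))_{x,y\in\F_p}$ over $\F_2$.
\end{definition}

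Chor and Goldreich~\cite{CG} conjectured that $\Ext_p$ extracts from two sources whose supports are much smaller than $\sqrt p$. Satake~\cite{Sa} showed that this would follow from a quantitative form of the RIP conjecture. Other explicit constructions pass the square-root threshold, both for RIP matrices~\cite{BDFKK,KM} and for extractors~\cite{Le,Li}, but much less is known about quadratic residues. The first power saving for the clique number of the Paley graph is Cochrane's recent bound $O(p^{2/5})$~\cite{Co}, which builds on work of Hanson and Petridis~\cite{HP}.

The comparison in \cite{Sa} suggests asking the RIP question about the extractor itself: how does $B_p$ act on a sparse vector? Let $A\subset\F_p$ be non-empty and put $f_A(x)=\prod_{a\in A}(x-a)$. The $x$-th entry of $B_p\mathbf 1_A$ is $\bigoplus_{a\in A}\Ext_p(x,a)$, and
\begin{equation}
\label{eq-xor}
(-1)^{(B_p\mathbf 1_A)_x}=(-1)^{|A|}\chi(f_A(x))\qquad(x\notin A).
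\end{equation}
By the Weil bound, $B_p\mathbf 1_A$ is nearly balanced when $|A|=o(\sqrt p)$. This is the basis of a standard small-bias sample space~\cite{AGHP}. For larger sets the Weil bound does not even show that $B_p\mathbf 1_A\neq0$.

\begin{problem}
\label{prob-weil}
Find $c>0$ and $\gamma>1/2$ such that $|\sum_{x\in\F_p}\chi(f(x))|\leq(1-c)p$ for all large $p$ and all square-free $f\in\F_p[x]$ with $1\leq\deg f\leq p^\gamma$.
\end{problem}

Refinements of Stepanov's method~\cite{St}, such as those of Korobov~\cite{Ko} and Mit'kin~\cite{Mi}, enlarge the range $\deg f<\sqrt p$ by a constant factor. The relevance of larger degrees to coding theory is discussed by Bazzi and Mitter~\cite{BM}, Helleseth and Voloch~\cite{HV}, and Joyner~\cite{Jo}.

\subsection{Quadratic residue codes}
The matrix (\ref{eq-etf}) also makes sense in characteristic $2$.

\begin{definition}[Binary quadratic residue code]
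\label{def-qr}
Let $p\equiv\pm1\pmod 8$, and let $\zeta\in\overline{\F}_2$ be a primitive $p$-th root of unity. The {\it binary quadratic residue code} of length $p$ is
\[
\mathcal C_p=\Bigl\{c\in\F_2^{\F_p}:\ \sum_{a\in\F_p}c_a\zeta^{ab}=0\ \text{ for all } b\in Q_p\Bigr\}.
\]
\end{definition}

This code has dimension $(p+1)/2$. The classical {\it square-root bound} states that its minimum distance is at least $\sqrt p$, while the computed distances are considerably larger; see \cite[Chapter 16]{MS}.

\begin{problem}
\label{prob-qr}
Show that $\mathcal C_p$ has minimum distance $\Omega(p^\gamma)$ for some $\gamma>1/2$.
\end{problem}

We are not aware of an earlier improvement of the exponent $1/2$ in either problem.

\subsection{Main results}
We solve both problems.

\begin{itemize}
\item {\it Character sums with polynomials having $o(p^{2/3})$ distinct roots save a constant factor over the trivial bound (Theorem~\ref{thm-main} and Corollary~\ref{cor-sum}). In particular, $B_p$ maps every non-zero vector of weight $o(p^{2/3})$ to a vector of relative weight between $1/16-o(1)$ and $15/16+o(1)$ (Corollary~\ref{cor-ext}).}
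\item {\it The code $\mathcal C_p$ has minimum distance at least $p^{2/3}/16-O(p^{1/2})$ (Theorem~\ref{thm-qr}).}
\end{itemize}

The saving is a constant factor only, and we do not show that the sums are $o(p)$. The complex RIP conjecture and the conjecture of Chor and Goldreich are not settled here.

The proof is a form of Stepanov's method, and the closest earlier work is \cite{Co}. There each symbol $\chi(a+b)$ is prescribed on a small grid. Here only one product of many symbols is prescribed, on most of $\F_p$. We take three ideas from \cite{Co}: multiplying a Taylor expansion by all monomials of low degree, turning a rank deficiency into a relation of low degree, and excluding that relation with the Wronskian bound of Guruswami and Kopparty~\cite{GK}. Our main addition is an auxiliary function built from the trace of the covering $x\mapsto x-x^p$ and a second variable of degree about $p^{2/3}$. The resulting relation is a linear differential equation, which we study at the roots of $f$.

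Section~\ref{sect-prelim} collects notation and standard tools. Section~\ref{sect-main} states the character sum estimate and its corollaries, and Section~\ref{sect-proof} proves it. Section~\ref{sect-qr} treats quadratic residue codes.

\section{Preliminaries}
\label{sect-prelim}
The only non-elementary result that we use is the Weil bound.

\begin{theorem}[{\cite[Theorem 5.41]{LN}}]
\label{thm-weil}
Let $\xi$ be a multiplicative character of $\F_p$ of order $\tau>1$. Suppose that $f\in\F_p[x]$ has $k$ distinct roots in $\Fb$ and is not a constant multiple of a $\tau$-th power. Then $|\sum_{x\in\F_p}\xi(f(x))|\leq(k-1)\sqrt p$.
\end{theorem}

Put
\[
w=x-x^p,\qquad \LL=\Fb(x),\qquad \K=\Fb(w),
\]
and let $\cP_m$ be the space of polynomials in $\Fb[x]$ of degree less than $m$. For $\varphi\in\LL$, we write $\varphi^{(i)}$ for its $i$-th derivative in $x$ and $\ord_\rho\varphi$ for its order at $\rho\in\Fb$. The degree of $\varphi$ is the degree in $x$ of its numerator minus that of its denominator, with $\deg0=-\infty$. Differentiation does not increase the degree, and it lowers $\ord_\rho$ by at most one. Since $w'=1$, the field $\K$ is closed under differentiation, and $w-w(\rho)$ has a simple zero at $\rho$. We write $(i)_m=i(i-1)\cdots(i-m+1)$.

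The elements $1,x,\dots,x^{p-1}$ form a basis of $\LL$ over $\K$. Since $w^bx^a$ has degree $pb+a$, the coordinates of an element of $\cP_{pq}$ in this basis are polynomials in $w$ of degree less than $q$. The extension $\LL/\K$ is Galois, with trace
\[
\Tr\varphi=\sum_{\alpha\in\F_p}\varphi(x+\al pha).
\]
The $\K$-bilinear form $\Tr(\varphi\psi)$ is non-degenerate. The trace does not increase the degree, and it maps $\Fb[x]$ into $\Fb[x]\cap\K=\Fb[w]$.

\begin{lemma}
\label{lem-linalg}
\begin{enumerate}
\item[\rm(a)] Let $W\subset\K^N$ be a $\K$-subspace of dimension $m$. The vectors of $W$ whose entries are polynomials in $w$ of degree less than $q$ form an $\Fb$-space of dimension at most $mq$.
\item[\rm(b)] Consider a matrix of rank $r$ with $N$ columns whose entries are polynomials in $w$ of degree less than $\ell$. If $Nd>r(d+\ell)$, then it has a non-zero null vector whose entries are polynomials in $w$ of degree less than $d$.
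\end{enumerate}
\end{lemma}

\begin{proof}
For (a), project $W$ injectively onto $m$ of the coordinates. For (b), it suffices to annihilate $r$ rows that span the row space. This imposes at most $r(d+\ell)$ homogeneous linear conditions on $Nd$ unknown coefficients.
\end{proof}

The next lemma is a special case of the Wronskian bound in \cite{GK}.

\begin{lemma}
\label{lem-gk}
Let $m\leq p$ and $d\leq s$, and let $W\subset\cP_m$ be a subspace of dimension at most $d$. There are at most $dm/(s-d+1)$ points of $\Fb$ at which some non-zero element of $W$ vanishes to order at least $s$.
\end{lemma}

\begin{proof}
We may assume that $W\neq0$. Choose a basis of monic polynomials of distinct degrees. Its Wronskian has degree at most $dm$. The leading coefficient is the Vandermonde determinant of the degrees, which is non-zero because they are distinct modulo $p$. A change of basis multiplies the Wronskian by a non-zero constant. If $\rho$ is one of the points in question, we can take a basis containing a multiple of $(x-\rho)^s$. Hence the Wronskian is divisible by $(x-\rho)^{s-d+1}$.
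\end{proof}

We also need the classical indicial equation, in a form valid in characteristic $p$.

\begin{lemma}
\label{lem-indicial}
Let $a_0,\dots,a_m\in\Fb[x]$ with $a_m\neq0$ and $m<p$, and let $\rho\in\Fb$. Suppose that the equation $\sum_{i=0}^ma_i\varphi^{(i)}=0$ has $s$ non-zero solutions in $\LL$ whose orders at $\rho$ are distinct modulo $p$ and are not congruent to any of $0,\dots,m-1$. Then $\ord_\rho a_m\geq s$.
\end{lemma}

\begin{proof}
Let $\lambda=\min_i(\ord_\rho a_i-i)$, and let $I$ be the set of indices attaining the minimum. For $i\in I$, let $c_i$ be the first non-zero Taylor coefficient of $a_i$ at $\rho$. Then
\[
P(\theta)=\sum_{i\in I}c_i\,\theta(\theta-1)\cdots(\theta-i+1)
\]
is a non-zero polynomial of degree at most $m$. If a solution has order $b$ at $\rho$, then the coefficient of $(x-\rho)^{b+\lambda}$ in the equation gives $P(b)=0$. Moreover, $P$ vanishes at $0,\dots,i_0-1$, where $i_0=\min I$. Thus $m\geq s+i_0$. Since $\lambda=\ord_\rho a_{i_0}-i_0\geq-i_0$, we obtain $\ord_\rho a_m\geq m+\lambda\geq s$.
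\end{proof}

\section{The first main result}
\label{sect-main}

\begin{theorem}
\label{thm-main}
Let $\xi$ be a multiplicative character of $\F_p$ of order $\tau>1$. Suppose that $f\in\F_p[x]$ has at most $k$ distinct roots in $\Fb$ and is not a constant multiple of a $\tau$-th power. Then, for every $\omega\in\mathbb C$ with $|\omega|=1$,
\[
\#\{x\in\F_p:\xi(f(x))=\omega\}\leq\frac{15}{16}\,p+kp^{1/3}+O(p^{5/6}).
\]
\end{theorem}

The following corollary solves Problem~\ref{prob-weil} for every $\gamma<2/3$.

\begin{corollary}
\label{cor-sum}
If $f\in\F_p[x]$ is square-free of degree $k\geq1$, then
\[
\Bigl|\sum_{x\in\F_p}\chi(f(x))\Bigr|\leq\frac78\,p+2kp^{1/3}+O(p^{5/6}).
\]
\end{corollary}

\begin{proof}
We may assume that $k\leq p^{2/3}$. Let $N_+$, $N_-$ and $N_0$ be the numbers of $x$ with $\chi(f(x))$ equal to $1$, $-1$ and $0$, respectively. Then $\pm\sum_x\chi(f(x))=2N_\pm+N_0-p$, and $N_0\leq k$. Now apply Theorem~\ref{thm-main}.
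\end{proof}

For the extractor we obtain an RIP-type statement in the Hamming metric.

\begin{corollary}
\label{cor-ext}
Let $A\subset\F_p$ be non-empty, and let $X$ be uniform on $\F_p$. Then
\[
\Bigl|\Pr\Bigl[\bigoplus_{a\in A}\Ext_p(X,a)=1\Bigr]-\frac12\Bigr|\leq\frac7{16}+\frac{|A|}{p^{2/3}}+O(p^{-1/6}).
\]
In particular, any $(1/16-o(1))p^{2/3}$ columns of $B_p$ are linearly independent over $\F_2$.
\end{corollary}

\begin{proof}
We may assume that $|A|\leq p^{2/3}$. By (\ref{eq-xor}), the left-hand side is at most $(|\sum_x\chi(f_A(x))|+|A|)/(2p)$. Now apply Corollary~\ref{cor-sum}.
\end{proof}

\begin{corollary}
\label{cor-curve}
A hyperelliptic curve of genus $g$ over $\F_p$ has at least $p/8-4gp^{1/3}-O(p^{5/6})$ rational points. If it has none, then $g\geq(1/32-o(1))p^{2/3}$.
\end{corollary}

\begin{proof}
The curve has a smooth affine model $y^2=f(x)$ with $f$ square-free of degree at most $2g+2$. This model has $p+\sum_x\chi(f(x))$ rational points.
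\end{proof}

\begin{remark}
These results use the primality of $p$. The square-free polynomial $x^p+x$ takes only square values on $\F_{p^2}$, so the square-root threshold cannot be passed over that field.
\end{remark}

\begin{remark}
A well-known pigeonhole argument limits the possible range of $k$ to $O(p/\log p)$. For some $m=O(p/\log p)$ there are more than $2^p$ monic irreducible polynomials of degree $m\geq2$. Two of them have the same sequence of quadratic symbols, and their product $f$ has $\chi(f(x))=1$ for all $x\in\F_p$. We do not know the true threshold between $p^{2/3}$ and $p/\log p$.
\end{remark}

\section{Proof of Theorem~\ref{thm-main}}
\label{sect-proof}
We bound a single dimension from both sides. Let $z\in\Fb[x]$ be a non-zero polynomial with exactly $\kappa$ distinct roots, each of multiplicity less than $p$. Let $h$ be the monic square-free polynomial with the same roots, and put
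\[
E=\{\beta\in\F_p:z(\beta)\neq1\}.
\]
The basic example is $z=f^{(p-1)/2}$ with $f$ square-free, and our aim is to show that $E$ is large.

Fix positive integers $e,j,s,n\leq p$ with $j\leq s$, and put
\[
y=\frac{h^j}{z},\qquad \ell=\Bigl\lceil\frac{e+\kappa(n+j)}{p}\Bigr\rceil.
\]
Let $J\subset\LL^s$ be the $\K$-span of the $en$ vectors
\begin{equation}
\label{eq-vectors}
v_{a,i}=\bigl(x^a(yw^t)^{(i)}\bigr)_{0\leq t<s}\qquad(0\leq a<e,\ \ 0\leq i<n),
\end{equation}
and let $r=\dim_\K J$. Trivially $r\leq\min(en,ps)$. Our first estimate shows that $r$ is smaller when $E$ is small.

\begin{theorem}
\label{thm-upper}
If $\ell<j$, then
\[
r\Bigl(1-\frac{\ell}{j}\Bigr)\leq(e+\kappa j)(s+j+\kappa)+|E|(n+j).
\]
\end{theorem}

The second estimate uses only the roots of $z$.

\begin{theorem}
\label{thm-lower}
Suppose that $\kappa_1$ of the roots of $z$ have multiplicity between $s+j$ and $p-n$. Let $d$ be a positive integer with $e+d\leq p$ and $d(e+\kappa_1+s)<\kappa_1s$. Then
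\[
r\geq\frac{d}{d+\ell}\,en.
\]
\end{theorem}

With $e\approx p/4$ and $n=4s$, these estimates will read $r\leq ps/4+4|E|s$ and $r\geq ps/2$, up to error terms. The errors are small when $\kappa j/p$, $\kappa/s$ and $\kappa s/(pj)$ are small. The product of these three ratios is $\kappa^3/p^2$, which explains the exponent $2/3$.

\begin{proof}[Proof of Theorem~\ref{thm-main}, assuming Theorems~\ref{thm-upper} and \ref{thm-lower}]
Let $S=\{x\in\F_p:\xi(f(x))=\omega\}$. We may assume that $p$ is large, that $S\neq\emptyset$, and that $k\leq p^{2/3}/16$. Write $f=c\prod\pi^{m_\pi}$ with distinct monic irreducible $\pi\in\F_p[x]$. Removing the factors with $\tau\mid m_\pi$ can only enlarge $S$. So we may also assume that no $m_\pi$ is divisible by $\tau$, and that $f$ has exactly $k$ distinct roots. If $k\leq\sqrt p/2$, then Theorem~\ref{thm-weil} gives
\[
2|S|-p\leq\Bigl|\sum_x\xi(f(x))\Bigr|\leq p/2,
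\]
and we are done. Assume from now on that $k>\sqrt p/2$, and take
\[
e=\lceil p/4\rceil,\qquad j=\lceil p^{1/3}\rceil,\qquad s=\lceil p^{2/3}\rceil,\qquad n=4s.
\]

We first choose $z$. For $b\in\{0,\dots,\tau-1\}$, put
\[
z_b=\prod\pi^{\mu_\pi},\qquad \mu_\pi=\frac{p-1}{\tau}\,(bm_\pi\bmod\tau).
\]
On $S$, the polynomial $z_b$ agrees with $(f/c)^{b(p-1)/\tau}$, which is a non-zero constant there. Let $\kappa$ be the number of distinct roots of $z_b$, and let $\kappa_1$ be the number of those with multiplicity in $[n,p-n]$. If $\tau=2$, then $b=1$ gives $\kappa_1=\kappa=k$.

In general, choose $b$ uniformly at random. Each $\mu_\pi$ is then uniform on the multiples of $(p-1)/\tau'$ in $[0,p-2]$, where $\tau'=\tau/\gcd(\tau,m_\pi)\geq2$. It is therefore non-zero with probability at least $1/2$, and it is non-zero but outside $[n,p-n]$ with probability at most $2n/(p-1)$. Since $\kappa\leq k$ has mean at least $k/2$, we have $\kappa\geq k/4$ with probability at least $1/3$. By Markov's inequality, $\kappa-\kappa_1\geq8kn/(p-1)$ with probability at most $1/4$. Hence some $b$ satisfies
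\[
\sqrt p/8<\kappa\leq k,\qquad \kappa_1=\kappa\bigl(1+O(p^{-1/3})\bigr).
\]
Let $z$ be the scalar multiple of this $z_b$ that equals $1$ on $S$. Then $|S|\leq p-|E|$.

Put $\delta=\kappa p^{-2/3}\leq1/16$, and let $d$ be the largest integer with $d(e+\kappa_1+s)<\kappa_1s$. Since $\kappa s/p$ lies between $p^{1/6}/8$ and $p^{1/3}$, we have
\[
\ell=\frac{4\kappa s}{p}+O(1),\qquad d=\frac{4\kappa s}{p}+O(1),\qquad \frac{\ell}{j}=4\delta+O(p^{-1/3}).
\]
Also $n\geq s+j$, so both theorems apply for large $p$. As $en\geq ps$, Theorem~\ref{thm-lower} gives $r\geq(1/2-O(p^{-1/6}))ps$. Substituting this into Theorem~\ref{thm-upper} and dividing by $ps$, we obtain
\[
\frac12(1-4\delta)\leq\Bigl(\frac14+\delta\Bigr)(1+\delta)+\frac{4|E|}{p}+O(p^{-1/6}).
\]
Since $\frac{13}4\delta+\delta^2\leq4\delta$, it follows that $|E|\geq p/16-\kappa p^{1/3}-O(p^{5/6})$. This proves the theorem.
\end{proof}

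It remains to prove the two estimates. Both use the next two lemmas.

\begin{lemma}
\label{lem-clear}
For $0\leq i<n$, the function $h^nzy^{(i)}$ is a polynomial of degree at most $\kappa(n+j)$.
\end{lemma}

\begin{proof}
The poles of $y^{(i)}$ are roots of $z$, and $zy^{(i)}$ has order at least $j-i$ at each root. Also $\deg(zy^{(i)})\leq\deg(zy)=\kappa j$.
\end{proof}

Given $\gamma=(\gamma_0,\dots,\gamma_{s-1})\in\LL^s$, define $\Gamma_0,\dots,\Gamma_{s-1}\in\LL$ by the identity
\begin{equation}
\label{eq-Gamma}
\sum_{m<s}\gamma_m(T-w)^m=\sum_{t<s}\Gamma_tT^t
\end{equation}
in a new variable $T$. The map $\gamma\mapsto(\Gamma_t)_t$ is an $\LL$-linear bijection of $\LL^s$.

\begin{lemma}
\label{lem-leibniz}
For every $\varphi\in\LL$ and $i\geq0$,
\[
\sum_{t<s}\Gamma_t\,(\varphi w^t)^{(i)}=\sum_{m\leq\min(i,s-1)}(i)_m\,\gamma_m\,\varphi^{(i-m)}.
\]
\end{lemma}

\begin{proof}
By the Leibniz rule and $w'=1$, the left-hand side equals $\sum_m\binom im\varphi^{(i-m)}\sum_t(t)_m\Gamma_tw^{t-m}$. The inner sum is the $m$-th derivative of (\ref{eq-Gamma}) in $T$, evaluated at $T=w$. This is $m!\,\gamma_m$ for $m<s$, and it is $0$ otherwise.
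\end{proof}

The values of $z$ on $\F_p$ enter only through the following approximation.

\begin{lemma}
\label{lem-approx}
There is a polynomial $g\in\Fb[x]$, lying in the $\K$-span of $\cP_{\kappa j+1}$, such that $\ord_\beta(y-g)\geq j$ for every $\beta\in\F_p\setminus E$.
\end{lemma}

\begin{proof}
For $i<j$ we have $h^jz^{(i)}/z\in\cP_{\kappa j+1}$. Put
\[
g=\sum_{i<j}\frac{(-w)^i}{i!}\cdot\frac{h^jz^{(i)}}{z}.
\]
Since $x-w=x^p$ and $j\leq p$, Taylor's formula gives $zg\equiv h^jz(x^p)\pmod{w^j}$. Let $\beta\in\F_p\setminus E$. Since $x^p-\beta=(x-\beta)^p$, we have $z(x^p)\equiv z(\beta)=1\pmod{(x-\beta)^p}$. Therefore $z(y-g)=h^j-zg$ is divisible by $(x-\beta)^j$. The lemma follows because $z(\beta)\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
We construct many vectors of low degree that are orthogonal to $J$. Put $q=j-\ell$, and let $\gamma$ range over $(\cP_{pq})^s$, which has dimension $psq$ over $\Fb$. The $\Gamma_t$ are then polynomials of degree less than $p(q+s)$. For $0\leq t<j$ only, we impose the conditions
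\begin{align}
\Tr(h^nz\,\Gamma_t\,x^a)&=0\qquad(0\leq a<e+\kappa j),\label{eq-A}\\
\ord_\beta\Gamma_t&\geq n+j\qquad(\beta\in E).\label{eq-B}
\end{align}
We have $\deg z\leq p\kappa$ and $\kappa n+a<p\ell$. So the polynomial inside the trace in (\ref{eq-A}) has degree less than $p(s+j+\kappa)$, and its trace is a polynomial in $w$ of degree less than $s+j+\kappa$. The solutions of (\ref{eq-A}) and (\ref{eq-B}) therefore form an $\Fb$-space $G$ with
\begin{equation}
\label{eq-dimG}
\dim G\geq psq-j(e+\kappa j)(s+j+\kappa)-j|E|(n+j).
\end{equation}

Fix $\gamma\in G$, $0\leq a<e$ and $0\leq i<n$. We claim that the auxiliary function
\begin{equation}
\label{eq-Phi}
\Phi=\Tr\Bigl(h^nz\,x^a\sum_{t<s}\Gamma_t\,(yw^{t-j})^{(i)}\Bigr)
\end{equation}
is zero. We show that it has negative degree, and then that it is a polynomial.

Apply Lemma~\ref{lem-leibniz} with $\varphi=yw^{-j}$. It expresses the argument of the trace as a sum of constant multiples of $h^nz\,x^a\gamma_m(yw^{-j})^{(i-m)}$. Each of these has degree less than
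\[
\kappa n+e+pq+\kappa j-pj\leq p(\ell+q-j)=0.
\]
Hence $\deg\Phi<0$.

Next, take $g$ from Lemma~\ref{lem-approx}. The $\K$-span of $\cP_{\kappa j+1}$ is closed under differentiation, so $x^a(gw^{t-j})^{(i)}$ lies in the $\K$-span of $\cP_{e+\kappa j}$. By (\ref{eq-A}) and the $\K$-linearity of the trace, we may replace $y$ by $y-g$ in the terms of (\ref{eq-Phi}) with $t<j$. Thus $\Phi=\Tr(x^aF_1+x^aF_2)$, where
\[
F_1=\sum_{t<j}\Gamma_t\,h^nz\bigl((y-g)w^{t-j}\bigr)^{(i)},\qquad
F_2=\sum_{j\leq t<s}\Gamma_t\,h^nz\,(yw^{t-j})^{(i)}.
\]
By Lemma~\ref{lem-clear} and the Leibniz rule, $F_2$ is a polynomial. For the same reason, $h^nz((y-g)w^{t-j})^{(i)}$ becomes a polynomial after multiplication by $w^{n+j}$. Its finite poles therefore lie in $\F_p$ and have order at most $n+j$. At the points of $E$, these poles are cancelled by (\ref{eq-B}). At the other points of $\F_p$, the function $(y-g)w^{t-j}$ is regular by Lemma~\ref{lem-approx}, and so are its derivatives. Hence $F_1$ is also a polynomial. So $\Phi$ is a polynomial of negative degree, which proves the claim.

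The derivatives of $w^{j}$ and $w^{-j}$ lie in $\K$. By the Leibniz rule, the vectors $(x^a(yw^{t-j})^{(i)})_{t<s}$ with $a<e$ and $i<n$ thus have the same $\K$-span $J$ as the vectors (\ref{eq-vectors}). The claim says that $G$ is orthogonal to $J$ under the non-degenerate $\K$-bilinear form
\[
(\gamma,v)\longmapsto\sum_{t<s}\Tr(h^nz\,\Gamma_tv_t)
\]
on $\LL^s$. So $G$ lies in a $\K$-subspace of dimension $ps-r$, and Lemma~\ref{lem-linalg}(a) gives $\dim G\leq(ps-r)q$. Comparing this with (\ref{eq-dimG}) and dividing by $j$ proves the theorem.
\end{proof}

For the lower bound we need to know that a polynomial of small degree in both $x$ and $w$ has few zeros of high order.

\begin{lemma}
\label{lem-digits}
Let $e+d\leq p$, and let $F=\sum_{b<d}w^bF_b$ be non-zero, where $F_b\in\cP_e$. If $F$ vanishes to order at least $s$ at $\kappa_1$ distinct points of $\Fb$, then $\kappa_1s\leq d(e+\kappa_1+s)$.
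\end{lemma}

\begin{proof}
We may assume that $d<\min(\kappa_1,s)$. Expanding $w=x-x^p$, write $F=\sum_{b<d}x^{pb}H_b$ with $H_b\in\cP_{e+d}$, not all zero. For $\rho\in\Fb$ put $H^\rho=\sum_{b<d}\rho^{pb}H_b$. Then $H^\rho\equiv F\pmod{(x-\rho)^p}$, and $H^\rho=0$ for at most $d-1$ values of $\rho$. Since $s\leq p$, Lemma~\ref{lem-gk} applied to the span of the $H_b$ gives
\[
(\kappa_1-d)(s-d)\leq d(e+d).
\]
This is the stated inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Suppose that $end>r(d+\ell)$. Apply Lemma~\ref{lem-leibniz} with $\gamma$ running through the unit vectors. It shows that a relation $\sum c_{a,i}v_{a,i}=0$ with $c_{a,i}\in\K$ is equivalent to the system
\[
\sum_{a<e}\ \sum_{m\leq i<n}c_{a,i}\,(i)_m\,x^ah^nzy^{(i-m)}=0\qquad(0\leq m<s).
\]
By Lemma~\ref{lem-clear}, the coefficients of this system lie in $\cP_{p\ell}$. In the basis $1,x,\dots,x^{p-1}$, it is therefore given by a matrix of rank $r$ with $en$ columns whose entries are polynomials in $w$ of degree less than $\ell$. Lemma~\ref{lem-linalg}(b) gives a non-zero solution in which each $c_{a,i}$ is a polynomial in $w$ of degree less than $d$.

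Put $A_i=\sum_{a<e}c_{a,i}x^a$. These polynomials are not all zero, because $e\leq p$. Let $m<n$ be the largest index with $A_m\neq0$. The relation says that the differential equation
\[
\sum_{i=0}^mA_i\varphi^{(i)}=0
\]
has the solutions $\varphi=yw^t$ for $0\leq t<s$.

Let $\rho$ be a root of $z$ of multiplicity $\mu\in[s+j,p-n]$. The functions $y\,(w-w(\rho))^t$ with $0\leq t<s$ are also solutions. Their orders at $\rho$ are $j-\mu+t$. These are distinct integers in $[n-p,-1]$, so they are distinct modulo $p$ and are not congruent to any of $0,\dots,n-1$. By Lemma~\ref{lem-indicial}, $\ord_\rho A_m\geq s$.

This holds at $\kappa_1$ points. Lemma~\ref{lem-digits} applied to $A_m$ now gives $\kappa_1s\leq d(e+\kappa_1+s)$, contrary to the hypothesis on $d$.
\end{proof}

\section{The Paley ETF modulo $2$ and the second main result}
\label{sect-qr}
We now solve Problem~\ref{prob-qr}. The passage from codewords to character sums is well known (compare \cite{HV,Jo}), and we include it for completeness.

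\begin{theorem}
\label{thm-qr}
For primes $p\equiv\pm1\pmod8$, the code $\mathcal C_p$ has minimum distance at least
\[
\frac{p^{2/3}}{16}-O(p^{1/2}).
\]
\end{theorem}

\begin{proof}
For $\sigma\in\{\pm1\}$, let $\theta_\sigma(X)\in\F_2[X]$ be the sum of the monomials $X^b$ with $0<b<p$ and $\chi(b)=\sigma$. Since $2\in Q_p$, we have $\theta_\sigma(\zeta)^2=\theta_\sigma(\zeta)$. Also $\theta_1(\zeta)+\theta_{-1}(\zeta)=1$. So we can choose $\sigma$ with $\theta_{-\sigma}(\zeta)=0$. Then $\theta_\sigma(\zeta^b)=\theta_{-\sigma}(\zeta)=0$ for every non-residue $b$.

Let $A$ be the support of a non-zero codeword. The polynomial $\theta_\sigma(X)\sum_{a\in A}X^a$ vanishes at $\zeta^b$ for every $b\in\F_p^*$. Modulo $X^p-1$ it is therefore either $0$ or $1+X+\dots+X^{p-1}$. In other words, the parity of $\#\{a\in A:\chi(x-a)=\sigma\}$ does not depend on $x\in\F_p$. For $x\notin A$, this parity and $|A|$ determine $\chi(f_A(x))$. Hence $\chi(f_A(x))$ is a non-zero constant outside $A$, and Theorem~\ref{thm-main} gives
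\[
p-|A|\leq\frac{15}{16}\,p+|A|p^{1/3}+O(p^{5/6}).
\]
Solving for $|A|$ proves the theorem.
\end{proof}

An RIP of order $K$ implies that any $K$ columns are linearly independent. In characteristic $2$, the Paley ETF has this independence property well beyond the square-root bottleneck.

\begin{corollary}
Let $p\equiv\pm1\pmod 8$, and let $\zeta\in\overline{\F}_2$ be a primitive $p$-th root of unity. Then any $(1/16-o(1))p^{2/3}$ columns of the matrix {\rm(\ref{eq-etf})} are linearly independent over $\overline{\F}_2$.
\end{corollary}

\begin{proof}
Take a non-zero null vector $(c_a)$ of minimal support, scaled so that one entry equals $1$. Since $2Q_p=Q_p$, the vector $(c_a^2)$ is also a null vector. The difference $(c_a^2-c_a)$ has smaller support, so it is zero. Thus $(c_a)$ is binary and belongs to $\mathcal C_p$, and Theorem~\ref{thm-qr} applies.
\end{proof}

\end{document}
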